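# Equilibrium Drift of Memoryless Newton Methods in Generalized Nash Equilibrium Problems with Applications to Game-Theoretic Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove an obstruction to input-to-state stability (ISS) of Newton-type methods for generalized Nash equilibrium (GNE) problems with an active shared constraint. All results concern smooth games and regular, strictly complementary Karush–Kuhn–Tucker (KKT) points with a fixed active set. Fix an agent with more decision variables than active constraints. Consider a smooth memoryless solver that stops at, and converges at least linearly near, every such point for all quadratic modifications of this agent's cost. Assume that its linearization is analytic in the modification, as for minimum-norm Newton and Levenberg–Marquardt methods. Then arbitrarily small, temporary changes of this one cost steer the solver from any equilibrium arbitrarily close to any other in the same connected component. We also identify what avoiding drift throughout a class of games requires of a smooth memoryless solver. For positive definite game Hessians, it must follow a monotone law between prices and resource shares. For strictly semicopositive Hessians, it must freeze the shares. For agent-wise positive definite Hessians, it does not exist, under a dimension condition. A Newton method with one stored matrix and hysteresis avoids the obstruction. Applications to constrained game-theoretic model predictive control (CG-MPC) are given.

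## I. Introduction

In a GNE problem with shared constraints [2], each of $N$ agents solves

$$
\min_{a_i\in\mathbb R^{n_i}}\ J_i(a_i,a_{-i},\theta)\qquad \text{s.t.}\quad g(a_i,a_{-i},\theta)\le 0. \tag{1}
$$

The parameter $\theta$ may be the state of a plant or a disturbance in the data. When computing time is limited, a few warm-started solver iterations are applied to the KKT system at each sampling instant [1], [3], [4]. The primal-dual estimate $z=(a,\lambda)$ then evolves as

$$
z(t+1)=\mathcal T\big(z(t),\theta(t+1)\big). \tag{2}
$$

Liu and Kolmanovsky [1, Theorems 8 and 9] obtained ISS and tracking bounds for semismooth Newton iterations at isolated, quasi-regular solutions. The local Newton results in [5], [6] also concern isolated solutions. These hypotheses fail when two agents press against the same constraint, as in collision avoidance or the use of a common resource. The agents then hold separate multipliers for one equation, and the equilibria typically form a manifold [7].

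For fixed $\theta$ the remedy is known: Levenberg–Marquardt and related methods converge quadratically to some point of this manifold [7], [8]. ISS has also been studied for primal-dual dynamics in strongly monotone quadratic games [9]. One might therefore expect that, with a well-chosen Newton method, warm starting keeps (2) near the equilibrium from which it started.

We show in this paper that this expectation fails for a whole class of methods. Theorem 2 covers every memoryless solver that is analytic in the cost coefficients and converges at all regular KKT points. In every smooth game, one agent with more variables than active constraints can steer such a solver throughout a connected component of regular equilibria. It needs only arbitrarily small changes of its own cost, and more iterations per sampling instant do not help.

Theorem 3 drops analyticity and asks which smooth memoryless solvers avoid drift throughout a class of games. The price-directed and resource-directed parametrizations of Nabetani, Tseng and Fukushima [10] reappear here as the basic examples. Theorem 4 restores a disturbance bound by adding memory. Theorem 5 shows that fluctuations of a state of dimension at least two generically cause drift in CG-MPC for the solvers of Theorem 2.

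The geometric mechanism is known in robotics. Pseudoinverse control of redundant manipulators is not repeatable [11], repeatability is governed by Lie brackets [12], and repeatable tracking meets topological obstructions [13]. We borrow the Lie bracket viewpoint from [12]. For one fixed kinematic map, repeatable inverses always exist locally. The new point is that an agent can change the KKT Jacobian without moving the equilibrium, and that these changes are rich enough to defeat every solver in the class.

*Notation.* We write $\|\cdot\|$ for the Euclidean and induced norms, $A^\dagger$ for the pseudoinverse, $[X,Y]$ for the Lie bracket, and $e^{sX}$ for the flow of a vector field $X$. Smooth means $C^\infty$. The constants $c,C>0$ may differ between statements.

## II. Newton Methods for GNE Problems with Shared Constraints

We fix an active set and keep only its $m$ constraints in $g$. Each constraint involves at least one agent. Let $I_i$ index those that involve $a_i$, including private ones. Denote

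$$
m_i=|I_i|,\qquad n=\sum_i n_i,\qquad G=\nabla_a g,\qquad G_i=\nabla_{a_i}g_{I_i}\in\mathbb R^{m_i\times n_i}.
$$

Two assumptions are in force throughout.

A1. (Smoothness): The functions $J_i$ and $g$ are smooth.

A2. (Shared constraint): Some active constraint involves at least two agents, that is, $d:=\sum_i m_i-m\ge1$.

### A. Regular equilibria

With multipliers $\lambda_i\in\mathbb R^{m_i}$, the KKT equations and their Jacobian are

$$
\Phi(z,\theta)=\begin{pmatrix}\{\nabla_{a_i}J_i+G_i^T\lambda_i\}_{i=1}^N\\ g\end{pmatrix}=0,
\qquad
A=\nabla_z\Phi=\begin{pmatrix}H&B\\ G&0\end{pmatrix}. \tag{3}
$$

Here $B=\operatorname{diag}(G_1^T,\dots,G_N^T)$, and $H$ is the game Hessian of the agents' Lagrangians. Its diagonal blocks $H_{ii}$ are symmetric.

**Definition 1.** A solution $(z,\theta)$ of (3) is a *regular equilibrium* if $\lambda>0$ and the matrices $G_1,\dots,G_N$ and $A$ have full row rank. The set of regular equilibria is denoted by $\mathcal E$.

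We use the word equilibrium for these KKT points. They are GNEs if the agents' problems are convex, and local GNEs if every $H_{ii}$ is positive definite. For fixed $\theta$ they form a manifold of dimension $d$ with tangent space $\ker A$. In particular, none is quasi-regular.

### B. Memoryless solvers

**Definition 2.** Let $\mathcal O$ be an open subset of $\mathcal E$. A *solver on $\mathcal O$* is a smooth map $\mathcal T(z,\theta)$, defined near $\mathcal O$, such that at every point of $\mathcal O$:

1. $\mathcal T(z,\theta)=z$;
2. $\nabla_z\mathcal T$ has $n+m$ eigenvalues in the open unit disc.

By the first condition, $\nabla_z\mathcal T$ is the identity on $\ker A$. Hence $\nabla_z\mathcal T=I-SA$ on $\mathcal O$ for a unique matrix $S$. The second condition says that $I-AS$ has spectral radius less than one, so that convergence for fixed $\theta$ is at least linear. Define the right inverse

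$$
R=S(AS)^{-1},\qquad AR=I. \tag{4}
$$

**Remark 1.** Near a regular equilibrium, the semismooth Newton equation of [1] reduces to the underdetermined system $\Phi+A\Delta z=0$. Its minimum-norm solution gives a solver on all of $\mathcal E$, with $S=A^\dagger$. Levenberg–Marquardt steps with damping $\|\Phi\|^2$ or with constant positive damping also give solvers on $\mathcal E$. If $\mathcal T$ is a solver, so is its $K$-fold iterate, with $S$ replaced by $S\sum_{k<K}(I-AS)^k$. The matrix $R$ does not depend on $K$.

Since equilibria are not isolated, we retain only the part of ISS that concerns zero initial error.

**Definition 3.** A solver is *drift-free at* $(z^*,\theta^*)\in\mathcal O$ if for every $\delta>0$ there is $\epsilon>0$ with the following property. If (2) starts at $(z^*,\theta^*)$ and $\sup_t\|\theta(t)-\theta^*\|<\epsilon$, then the iterates are well defined and $\sup_t\|z(t)-z^*\|<\delta$.

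### C. Time-distributed iterations

A piecewise smooth curve $(\zeta(s),\vartheta(s))$ in $\mathcal O$ is called *admissible* if

$$
\dot\zeta=-R\,\nabla_\theta\Phi\,\dot\vartheta. \tag{5}
$$

Because $\Phi$ vanishes along the curve, (5) is equivalent to $\dot\zeta\in\operatorname{range}R$. The first theorem, a two-time-scale estimate, relates (2) to these curves.

**Theorem 1.** *Let $\mathcal T$ be a solver on $\mathcal O$, and let (2) start at $(z^*,\theta^*)\in\mathcal O$.*

*(i) Let $(\zeta,\vartheta):[0,1]\to\mathcal O$ be an admissible curve starting there. Put $s_t=\min\{th,1\}$ and $\theta(t)=\vartheta(s_t)$. For all sufficiently small $h>0$,*

$$
\sup_t\|z(t)-\zeta(s_t)\|\le Ch,
$$

*and $z(t)$ converges to a regular equilibrium for the parameter $\vartheta(1)$.*

*(ii) There are $c,C>0$ such that $\sup_t\|\theta(t)-\theta^*\|\le\epsilon\le c$ implies*

$$
\|z(t)-z^*\|\le C(\epsilon+\epsilon^2t)\qquad\text{for } t\le c/\epsilon^2.
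$$

All proofs are collected in the Appendix.

## III. Perturbed Newton Methods

In Sections III-A and III-B, the constraints are fixed and the parameter perturbs the costs of a given game:

$$
J_i(a,\theta)=J_i(a)+a_i^T\Big(c_i+\tfrac12E_{ii}a_i+\sum_{j\ne i}E_{ij}a_j\Big). \tag{6}
$$

The matrix $E_i=[E_{i1}\ \cdots\ E_{iN}]$ ranges over the space $\mathcal S_i$ of $n_i\times n$ matrices with $E_{ii}$ symmetric. Thus $c_i+E_ia$ is added to agent $i$'s gradient. Let $\Theta$ be the space of all these coefficients, and $\Theta_i$ the subspace that perturbs only agent $i$.

### A. Steering by a single agent

For fixed $z$, the parameters $\theta\in\Theta_i$ with $(z,\theta)\in\mathcal E$ form an open subset of an affine space. We call a solver *analytic* if $S(z,\cdot)$ is real analytic on this set for each $z$. The solvers of Remark 1 are analytic, because their matrices $S$ are rational in $A$. The game itself need not be analytic.

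The following is our main result.

**Theorem 2.** *Let $n_i>m_i$, let $\theta$ range over $\Theta_i$, and let $\mathcal T$ be an analytic solver on all of $\mathcal E$. Let $\mathcal M$ be a connected component of the regular equilibria of the unperturbed game.*

*For all $z^0,z^1\in\mathcal M$ and every $\epsilon>0$, there is a sequence $\theta(t)\in\Theta_i$ such that:*

1. *$\|\theta(t)\|<\epsilon$ for all $t$, and $\theta(t)=0$ for $t=0$ and for all large $t$;*
2. *the iterates (2) from $z^0$ satisfy $\|\Phi(z(t),\theta(t))\|<\epsilon$ for all $t$;*
3. *they converge to a point of $\mathcal M$ within distance $\epsilon$ of $z^1$.*

*In particular, $\mathcal T$ is drift-free at no point of $\mathcal M\times\{0\}$.*

**Remark 2.** The disturbance is small, but the hypothesis on the solver refers to all of $\Theta_i$, including large and nonconvex modifications. The proof uses these as follows. To converge, the solver must move transversally to $\ker A$. Agent $i$ can turn $\ker A$ so far that no fixed choice of directions stays transversal, so the solver's directions must vary with the cost. By analyticity, all of this variation is already visible in their derivatives at the given game.

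### B. Drift-free solvers

We now drop analyticity and let $\theta$ range over $\Theta$. Let $\mathcal Z$, assumed nonempty, be the set of $z$ with $g(a)=0$, $\lambda>0$, and all $G_i$ of full row rank. On $\mathcal Z$ the matrix $G$ also has full row rank. Thus $\mathcal Z$ is a manifold of dimension $n+d$, whose tangent vectors are the pairs $(u,\eta)$ with $Gu=0$.

The vector $G_iu_i$ is the change in agent $i$'s *share* of the constraints, and $\eta_i$ is the change in its *prices*. By (5), the solver's responses to cost changes form the $n$-dimensional space

$$
V=R\,(\mathbb R^n\times\{0\}),\qquad T_z\mathcal Z=V\oplus\ker A. \tag{7}
$$

Define open sets $\mathcal E_{\rm mon}\subset\mathcal E_{\rm sc}\subset\mathcal E_{\rm cvx}\subset\mathcal E$ by the following conditions on $H$.

- $\mathcal E_{\rm mon}$: $u^THu>0$ for all $u\ne0$.
- $\mathcal E_{\rm sc}$: $\max_i u_i^T(Hu)_i>0$ for all $u\ne0$. This is the strict semicopositivity used in [1], taken on $\mathbb R^n$.
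- $\mathcal E_{\rm cvx}$: every $H_{ii}$ is positive definite.

A *drift-free solver on $\mathcal O$* is a solver that is drift-free at every point of $\mathcal O$.

**Theorem 3.**

*(i) For a drift-free solver on $\mathcal E_{\rm mon}$, the space $V$ depends only on $z$ and is an involutive distribution on $\mathcal Z$. Moreover,*

$$
\sum_i\eta_i^TG_iu_i\ge0\qquad\text{for all }(u,\eta)\in V. \tag{8}
$$

*(ii) A drift-free solver on $\mathcal E_{\rm sc}$ freezes every share:*

$$
V=V_0:=\{(u,\eta):G_iu_i=0\text{ for all }i\}. \tag{9}
$$

*No such solver exists if $u_i^T\nabla^2_{a_ia_j}g_k\,u_j\ne0$ at some point of $\mathcal Z$, for some $k$, some $i\ne j$, and some $u_i\in\ker G_i$, $u_j\in\ker G_j$.*

*(iii) If two agents share a constraint and both satisfy $n_i>m_i$, there is no drift-free solver on $\mathcal E_{\rm cvx}$.*

*(iv) Conversely, let $g$ be affine. Every constant $n$-dimensional subspace of $\{Gu=0\}$ satisfying (8) is the space $V$ of a quadratically convergent drift-free solver on $\mathcal E_{\rm mon}$. The same holds for $V_0$ on $\mathcal E_{\rm sc}$.*

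**Remark 3.** Keeping the differences between the agents' multipliers constant gives equality in (8). Variational GNE seeking is the case of zero differences. Part (ii) shows that this rule cannot be extended to a drift-free solver for all strictly semicopositive Hessians. Neither can any other rule whose shares respond to cost changes at first order.

### C. A Newton method with hysteresis

We return to an arbitrary smooth dependence on $\theta$, and allow the method to store a matrix $Y$, initially zero. With $A=A(z(t),\theta(t+1))$, set

$$
\begin{aligned}
Y(t+1)&=\begin{cases}Y(t),&\|AY(t)-I\|\le\tfrac12,\\ A^\dagger,&\text{otherwise (a reset)},\end{cases}\\
z(t+1)&=z(t)-Y(t+1)\big(AY(t+1)\big)^{-1}\Phi\big(z(t),\theta(t+1)\big).
\end{aligned} \tag{10}
$$

This combines local coordinates on solution manifolds [14] with hysteresis switching [15]. Denote $r(t)=\Phi(z(t),\theta(t))$ and $\Delta\theta(t)=\theta(t+1)-\theta(t)$. The next theorem needs no monotonicity or semicopositivity.

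**Theorem 4.** *For every compact $\mathcal Q\subset\mathcal E$ there are $M,c,C>0$ with the following property. Suppose that $(z(t_0),\theta(t_0))$ is within distance $c$ of $\mathcal Q$ and $\|Y(t_0)\|\le M$. Suppose also that $\|\theta(t)-\theta(t_0)\|\le\epsilon\le c$ on a finite or infinite time interval beginning at $t_0$.*

*On this interval, (10) is well defined, resets at most once, keeps $\|Y(t)\|\le M$, and satisfies*

$$
\|r(t+1)\|\le C\big(\|r(t)\|+\|\Delta\theta(t)\|\big)^2, \tag{11}
$$

$$
\|z(t)-z(t_0)\|\le C\big(\|r(t_0)\|+\epsilon\big). \tag{12}
$$

**Remark 4.** Applied one step at a time, (11) also covers large, slow motions of $\theta$, as long as the iterates stay near $\mathcal Q$. There $\|r\|$ is comparable to the distance from the equilibrium set, since $A$ has full row rank. Thus one Newton step per sampling instant tracks that set, while (12) excludes drift along it.

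## IV. Application to CG-MPC

### A. CG-MPC problem

Let $a_i$ be agent $i$'s planned input sequence, and eliminate the predicted states. The problem at each sampling instant then has the form (1), with costs and constraints depending smoothly on the state $x\in\mathbb R^p$. The plant is

$$
x(t+1)=f\big(x(t),a(t)\big)+w(t), \tag{13}
$$

where the continuous map $f$ applies the first inputs of the plan and $w$ is a disturbance.

Special problems can escape drift under state fluctuations. For example, in a linear-quadratic game $A$ is constant, so minimum-norm Newton steps stay in a fixed affine space. To express genericity, we add to agent $i$'s cost the term in (6) with coefficients $\sigma(x)$. Here $\sigma:\mathbb R^p\to\Theta_i$ is smooth, $\sigma(0)=0$, and $\sigma$ may be arbitrarily small.

### B. Time-distributed CG-MPC solver

Let $\mathcal T$ be a solver on all regular equilibria for the parameter $(x,\theta)\in\mathbb R^p\times\Theta_i$, analytic for $x=0$. The controller is

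$$
z(t+1)=\mathcal T\big(z(t),x(t+1),\sigma(x(t+1))\big). \tag{14}
$$

Let $\mathcal E_\sigma$ be the set of regular equilibria $(z,x)$ with $\theta=\sigma(x)$. Such a pair is a *steady state* if $x=f(x,a)$.

**Theorem 5.** *Let $p\ge2$ and $n_i>m_i$, and let $z^*$ be a regular equilibrium at $x=0$, $\theta=0$. There is a nonzero polynomial in finitely many derivatives of $\sigma$ at $0$ with the following property. Whenever it does not vanish, $(z^*,0)$ has a neighborhood $\mathcal U$ in $\mathcal E_\sigma$ such that, for every $\epsilon>0$:*

*(i) any point of $\mathcal U\cap\{x=0\}$ is driven by (14) to within $\epsilon$ of any other point of the same connected component, by some state sequence with $\sup_t\|x(t)\|<\epsilon$;*

*(ii) any steady state in $\mathcal U$ is driven by (13)–(14) to within $\epsilon$ of any other in the same connected component of steady states in $\mathcal U$, by some finite disturbance sequence with $\max_t\|w(t)\|<\epsilon$.*

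If $(z^*,0)$ is a steady state at which the $p$ equations $x=f(x,a)$ are smooth and independent on $\mathcal E_\sigma$, the nearby steady states form a manifold of dimension $d$. Part (ii) then excludes every bound on the closed-loop deviation that vanishes with the size of $w$.

### C. Analytical studies

**Study 1.** Let $J_i=\frac12(a_i-1)^2$ for $i=1,2$, with the shared constraint $a_1+a_2\le1$. The regular equilibria have $a=(\alpha,1-\alpha)$ and $\lambda=(1-\alpha,\alpha)$, with $0<\alpha<1$. Giving agent 1 an extra variable $y$ with cost $y^2/2$ changes nothing below and places the game under Theorem 2.

Agent 1 chooses $\bar\alpha\in(0,1)$ and adds $\frac\epsilon2(a_1-\bar\alpha)^2$ to its cost at odd times, with $\epsilon$ small. The minimum-norm Newton method then projects alternately onto two lines that meet at $\alpha=\bar\alpha$. Their directions are $(1,-1,-1,1)$ and $(1,-1,-1-\epsilon,1)$. Hence, at even times,

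$$
\alpha(t+2)-\bar\alpha=\Big(1-\frac{3\epsilon^2}{16+8\epsilon+4\epsilon^2}\Big)\big(\alpha(t)-\bar\alpha\big).
$$

Agent 1 obtains the share it chose, and the time scale $\epsilon^{-2}$ of Theorem 1(ii) is attained. In contrast, (10) returns exactly to $z(0)$ at every even time.

**Study 2.** For two planar vehicles, let $g=\varrho^2-\|a_1-a_2\|^2$ with $\varrho>0$. Then $\ker G_1=\ker G_2=(a_1-a_2)^\perp$ and $\nabla^2_{a_1a_2}g=2I$. By Theorem 3(ii), this collision constraint admits no drift-free solver on $\mathcal E_{\rm sc}$.

## V. Conclusion

With an active shared constraint, fast local convergence and warm starting do not hold an equilibrium in place. An analytic memoryless solver that converges at all regular equilibria can be steered by any agent with a spare decision variable. A smooth memoryless solver that avoids drift for all positive definite Hessians must follow a sharing rule that is independent of the costs. For agent-wise convex games, no such rule exists under the condition of Theorem 3(iii). One stored matrix with hysteresis removes the obstruction. Changes of the active set and nonsmooth step rules are not covered.

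## Appendix

We use three standard facts about smooth vector fields [16].

- **(F1)** (Chow–Rashevskii) Suppose a family of fields and its iterated brackets span every tangent space of a connected manifold. Then any two points are joined by finitely many integral curves of the family, run forward or backward.
- **(F2)** In local coordinates, $e^{-sY}e^{-sX}e^{sY}e^{sX}(q)=q+s^2[X,Y](q)+O(s^3)$, locally uniformly in $q$.
- **(F3)** The $k$th derivative at $s=0$ of $(De^{sX}(q))^{-1}Y(e^{sX}q)$ is $\operatorname{ad}_X^kY(q)$, where $\operatorname{ad}_XY=[X,Y]$.

### A. Proof of Theorem 1

Near $\mathcal O$, the map $\Phi$ is a submersion and $z-\mathcal T$ vanishes on its zero set. By Hadamard's lemma and a partition of unity, $S$ extends smoothly so that $\mathcal T=z-S\Phi$.

We work in a compact neighborhood of the curve in (i), or of the point in (ii), on which $P=I-AS$ has spectral radius less than one. The solution $\Gamma$ of $\Gamma-P^T\Gamma P=I$ is smooth and positive definite there. Hence $\|Pv\|_\Gamma\le\rho\|v\|_\Gamma$ for a uniform $\rho<1$.

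Write time as a subscript, and put $r_t=\Phi(z_t,\theta_t)$, $\Delta\theta_t=\theta_{t+1}-\theta_t$ and $\kappa_t=\|r_t\|+\|\Delta\theta_t\|$. With all matrices evaluated at $(z_t,\theta_t)$, Taylor expansion gives

$$
\begin{aligned}
z_{t+1}-z_t&=-S(r_t+\nabla_\theta\Phi\,\Delta\theta_t)+O(\kappa_t^2),\\
r_{t+1}&=P(r_t+\nabla_\theta\Phi\,\Delta\theta_t)+O(\kappa_t^2).
\end{aligned} \tag{15}
$$

All matrices change by $O(\kappa_t)$ in one step. For small $\kappa_t$, therefore,

$$
\|r_{t+1}\|_{\Gamma_{t+1}}\le\tfrac{1+\rho}{2}\|r_t\|_{\Gamma_t}+C\|\Delta\theta_t\|. \tag{16}
$$

Since $r_0=0$, we have $\kappa_t=O(h)$ in (i) and $\kappa_t=O(\epsilon)$ in (ii), while the iterates stay in the neighborhood.

Let $y_t=z_t-R_tr_t$. Since $S+RP=R$, (15) yields

$$
y_{t+1}-y_t=-R\,\nabla_\theta\Phi\,\Delta\theta_t+O(\kappa_t^2). \tag{17}
$$

In (i), this is Euler's method for (5) with local error $O(h^2)$. The discrete Gronwall inequality gives $\|z_t-\zeta(s_t)\|=O(h)$ up to $t=\lceil1/h\rceil$. Afterwards $\Delta\theta_t=0$, so $r_t$ decays geometrically and the remaining steps have total length $O(h)$.

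In (ii), (17) shows that $y_t+R_t\nabla_\theta\Phi_t(\theta_t-\theta^*)$ changes by $O(\epsilon^2)$ per step. It differs from $z_t$ by $O(\epsilon)$, which gives the bound.

In both cases these estimates keep the iterates inside the neighborhood, by induction on $t$. ∎

### B. Proof of Theorem 2

Remove agent $i$'s stationarity equations from (3). The remaining equations do not involve $\theta\in\Theta_i$, and their gradients are independent at regular equilibria. Where the gradients are independent, they define a manifold $\mathcal W$ of dimension $n_i+d$.

For $z\in\mathcal W$ and $E\in\mathcal S_i$, exactly one $c_i$ gives $\Phi=0$ with $E_i=E$. Thus $(z,E)$ identifies $\mathcal E$ with an open subset of $\mathcal W\times\mathcal S_i$. Let $R_i$ consist of the $n_i$ columns of $R$ that correspond to the removed equations. From $AR=I$,

$$
T_z\mathcal W=\operatorname{range}R_i(z,E)\oplus\ker A(z,E). \tag{18}
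$$

**Lemma 1.** *Let $n_i>m_i$, and fix $z$ for which $\mathcal R=\{E:(z,E)\in\mathcal E\}$ is nonempty. Then $\mathcal R$ is open and connected, and the ranges of $R_i(z,E)$, $E\in\mathcal R$, span $T_z\mathcal W$.*

*Proof.* For $(u,\eta)\in T_z\mathcal W$, each $\eta_j$ with $j\ne i$ is determined by $u$, because $G_j^T$ is injective. The component $\eta_i$ is free. Hence $T_z\mathcal W\cong\mathbb U\times\mathbb R^{m_i}$ for a subspace $\mathbb U\subset\mathbb R^n$ of dimension $k+d$, where

$$
k=n_i-m_i=\dim\ker G_i\ge1.
$$

As $E$ varies, agent $i$'s block row $H_i$ of $H$ ranges over all of $\mathcal S_i$. The pair $(z,E)$ is regular exactly when the map

$$
(u,\eta_i)\mapsto H_iu+G_i^T\eta_i \tag{19}
$$

takes $\mathbb U\times\mathbb R^{m_i}$ onto $\mathbb R^{n_i}$. The kernel of this map is $\ker A$. Surjectivity fails exactly when

$$
H_i^Tv'\perp\mathbb U\qquad\text{for some nonzero }v'\in\ker G_i. \tag{20}
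$$

For fixed $v'\ne0$, the map $H_i\mapsto H_i^Tv'$ takes $\mathcal S_i$ onto $\mathbb R^n$. So (20) imposes $k+d$ independent linear conditions, while the direction of $v'$ has $k-1$ parameters. The complement of $\mathcal R$ is therefore a closed semialgebraic set of codimension at least $d+1\ge2$. Such a set does not disconnect $\mathcal S_i$.

Now let $\ell(u,\eta_i)=\alpha^Tu+\beta^T\eta_i$, with $\alpha\in\mathbb U$, be a nonzero functional. Since $k\ge1$, there is $v\ne0$ with $G_iv=\beta$. Consider the nonempty affine space

$$
\mathcal B=\{H_i\in\mathcal S_i:H_i^Tv=\alpha\}.
$$

For $H_i\in\mathcal B$, the functional $\ell$ is $v^T$ times the map (19), so it vanishes on $\ker A$.

We claim that $\mathcal B$ contains a regular element. For $H_i\in\mathcal B$, a vector $v'$ in (20) cannot be parallel to $v$, since that would give $\beta=0$ and $\alpha=0$. For $v'$ independent of $v$, the vector $H_i^Tv'$ ranges over an affine hyperplane of $\mathbb R^n$ as $H_i$ ranges over $\mathcal B$. Indeed, its only restriction is the symmetry relation $v^TH_{ii}v'=v'^TH_{ii}v$. Thus (20) imposes at least $k+d-1$ conditions on $\mathcal B$. After allowing for the direction of $v'$, the nonregular elements have codimension at least $d\ge1$ in $\mathcal B$. This proves the claim.

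At a regular element of $\mathcal B$, (18) shows that $\ell$ cannot also vanish on $\operatorname{range}R_i$. Hence no nonzero functional annihilates all these ranges. ∎

On $\mathcal E$, consider the constant vector fields in the $E$ directions, and the columns of $R_i(z,E)$ viewed as fields with no $E$ component. Their integral curves satisfy $\dot z\in\operatorname{range}R$, so they are admissible. Bracketing the columns repeatedly with the constant fields gives all partial derivatives of $R_i(z,\cdot)$.

Suppose a functional $\ell$ on $T_z\mathcal W$ annihilates $R_i$ and all these derivatives at one $E$. The function $\ell R_i(z,\cdot)$ is analytic on the connected set $\mathcal R$, so it vanishes identically. Lemma 1 gives $\ell=0$. The fields and their brackets therefore span every tangent space of $\mathcal E$.

The connected set $\mathcal M\times\{0\}$ lies in one component of $\mathcal E\cap\{\|\theta\|<\epsilon\}$. By (F1), an admissible curve in this component joins $(z^0,0)$ to $(z^1,0)$. Theorem 1(i), with $h$ small, gives the required sequence. ∎

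### C. Proof of Theorem 3

*Drift-freeness implies involutivity.* By (5), each coordinate field on $\Theta$ has a unique admissible lift to $\mathcal O$. These lifts form a frame of the distribution $\mathcal D$ of admissible velocities. The bracket of two lifts $X,Y$ has no $\theta$ component.

Suppose $[X,Y]\ne0$ at $(z^*,\theta^*)$. Fix a small $\tau>0$ with $e^{\tau[X,Y]}(z^*,\theta^*)=(z',\theta^*)$ and $z'\ne z^*$. Repeat the commutator in (F2) $k$ times, with $s=\sqrt{\tau/k}$. As $k\to\infty$, the endpoint of this admissible curve tends to $(z',\theta^*)$, while its parameter stays within $2s\to0$ of $\theta^*$. By Theorem 1(i), the solver is not drift-free at $(z^*,\theta^*)$. Thus $\mathcal D$ is involutive for a drift-free solver.

Given $z\in\mathcal Z$ and any $H$ with symmetric diagonal blocks, exactly one $\theta\in\Theta$ makes $z$ a solution with Hessian $H$. In the coordinates $(z,H)$,

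$$
\mathcal D=\{(\dot z,\dot H):\dot z\in V(z,H)\}.
$$

Bracketing with the $H$ directions shows that the $H$-derivatives of a frame of $V$ lie in $V$. Hence $V(z,\cdot)$ is constant along every path of Hessians that stays in $\mathcal O$.

Every strictly semicopositive $H$ gives a regular equilibrium. To see this, let $(u,\eta)\in V_0\cap\ker A$. Then $u_i^T(Hu)_i=-\eta_i^TG_iu_i=0$ for all $i$, so $u=0$, and then $\eta=0$. Since $\dim V_0=n$ and $\dim T_z\mathcal Z=n+d$, we get $\dim\ker A\le d$, which is regularity.

The first two classes of Hessians are star-shaped about $I$. On them, $V$ therefore depends only on $z$, and it inherits involutivity from $\mathcal D$.

*Part (i).* Suppose $(u,\eta)\in V$ violates (8). Then $y=-B\eta$ satisfies $u^Ty>0$. The matrix

$$
H=I-\frac{uu^T}{u^Tu}+\frac{yy^T}{u^Ty} \tag{21}
$$

is symmetric positive definite, and $Hu=y$. For this Hessian, $(u,\eta)$ is a nonzero element of $V\cap\ker A$, contradicting (7).

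*Part (ii).* Suppose $(u,\eta)\in V$ has $\eta_i^TG_iu_i<0$ for some $i$, and put $y=-B\eta$. Choose $D=\operatorname{diag}(\omega_jI_{n_j})$, with all $\omega_j>0$, such that $u^TDy>0$. By (21), there is a symmetric positive definite $H'$ with $H'u=Dy$. Then $H=D^{-1}H'$ has symmetric diagonal blocks, is strictly semicopositive, and satisfies $Hu=y$. This contradicts (7). Therefore

$$
\eta_i^TG_iu_i\ge0\quad\text{on }V\text{ for every }i. \tag{22}
$$

For $\mu\in\mathbb R^m$, consider the common price shift $\nu=(0,\{\mu_{I_i}\}_i)$. Adding a multiple of $\nu$ does not change the quadratic form in (8) on $T_z\mathcal Z$, because $Gu=0$.

If $\nu\notin V$, this form is nonnegative on the $(n+1)$-dimensional space $V+\mathbb R\nu$. That space meets the $d$-dimensional space $\ker A(z,I)$ nontrivially. But on the latter the form equals $-\|u\|^2$, which is negative at nonzero vectors. Hence $\nu\in V$.

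Now (22) gives $(\eta_i+\mu_{I_i})^TG_iu_i\ge0$ for every $\mu$, so $G_iu_i=0$. Comparing dimensions proves (9).

For the last assertion, extend $u_i$ and $u_j$ to local fields $X$ and $Y$, supported in the blocks $a_i$ and $a_j$, with $G_iX_i=0$ and $G_jY_j=0$. Both are sections of $V_0$. Differentiating $G_iX_i=0$ along $Y$ shows that the entry of $G_i[X,Y]_i$ indexed by $k$ is $u_i^T\nabla^2_{a_ia_j}g_k\,u_j$. Involutivity forces it to vanish.

*Part (iii).* Let agents 1 and 2 share constraint $k$, and fix $z\in\mathcal Z$. Choose unit vectors $p_j\in\ker G_j$ for $j=1,2$, and let $q$ be the gradient of $g_k$ in $a_2$. Embed each in its own block of $\mathbb R^n$, and set

$$
H_\tau=I+\tau\,(p_1p_2^T+p_2p_1^T+p_1q^T),\qquad0\le\tau\le1.
$$

The diagonal blocks are identities. To check regularity, let $(v,\mu)$ be a left null vector of $A$. Then $v_j\in\ker G_j$ for all $j$, and $H_\tau^Tv+G^T\mu=0$.

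Projecting block 1 onto the row space of $G_1$ gives $\mu_k=0$. Projecting block 2 onto the row space of $G_2$ gives $\mu_k+\tau p_1^Tv=0$, so $\tau p_1^Tv=0$. Projection onto $\prod_j\ker G_j$ now gives $v=-\tau p_1(p_2^Tv)$. Hence $p_2^Tv=0$, then $v=0$, and finally $\mu=0$.

The path $(z,H_\tau)$ thus lies in $\mathcal E_{\rm cvx}$. By part (ii) and constancy along paths, $V(z,H_1)=V_0$. However, $H_1(p_1-p_2)=0$, so $(p_1-p_2,0)\in V_0\cap\ker A$. This contradicts (7).

*Part (iv).* Let $\hat V$ be the sum of the given subspace $V$ and a fixed complement of $\{Gu=0\}$. It has dimension $n+m$. A vector of $\hat V\cap\ker A$ has $Gu=0$ and so lies in $V$. On $\mathcal E_{\rm mon}$, (8) gives $-u^THu\ge0$, so the vector is zero. The case of $V_0$ on $\mathcal E_{\rm sc}$ was checked above.

Thus $A$ is invertible on $\hat V$. Take the Newton step in $\hat V$. The iterates stay in $z^*+\hat V$, where they are the ordinary Newton iterates of a nonsingular square system. Locally,

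$$
\|z(t+1)-z^*\|\le C\|z(t)-z^*\|^2+C\|\theta(t+1)-\theta^*\|,
$$

which gives quadratic convergence and drift-freeness. ∎

### D. Proof of Theorem 4

Choose a fixed neighborhood of $\mathcal Q$ on which $A$ has full row rank, $\|A^\dagger\|\le M$, and the first two derivatives of $\Phi$ are bounded by $L$. While the iterates stay there, $\|Y\|\le M$ and $\|(AY)^{-1}\|\le2$. Hence

$$
\|z(t+1)-z(t)\|\le2M\big(\|r(t)\|+L\|\Delta\theta(t)\|\big).
$$

The step solves the linearized equation exactly, so Taylor's formula gives (11). Put $\delta=\|r(t_0)\|+\epsilon=O(c)$. For small $c$, induction gives $\|r(t)\|\le\delta$, and every step has length $O(\delta)$.

Consider consecutive steps that start from $z(t')$ and use one matrix $Y$. Then $z(t)-z(t')=Yv$ for some $v$. Suppose $\|z(t)-z(t')\|\le1/(4ML)$, and let $\bar A$ be the average of $A(\cdot,\theta(t'+1))$ on the segment between these points. Then

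$$
\Phi\big(z(t),\theta(t'+1)\big)-\Phi\big(z(t'),\theta(t'+1)\big)=\bar AYv,
\qquad\|\bar AY-I\|\le\tfrac34.
$$

The left side has norm at most $(2+4L)\delta$. Therefore

$$
\|z(t)-z(t')\|\le4M(2+4L)\delta. \tag{23}
$$

Since the next step has length $O(\delta)$, the supposition persists by induction when $c$ is small.

If these steps begin with a reset, then $A(z(t'),\theta(t'+1))Y=I$. By (23),

$$
\|A(z(t),\theta(t+1))Y-I\|\le ML\big(\|z(t)-z(t')\|+2\epsilon\big)=O(\delta)<\tfrac12,
$$

so no further reset occurs. Applying (23) at most twice proves (12). It also keeps the iterates in the chosen neighborhood. ∎

### E. Proof of Theorem 5

Let $X_1,\dots,X_p$ be the admissible lifts to $\mathcal E_\sigma$ of the coordinate fields of $\mathbb R^p$. At $(z^*,0)$, each bracket of two or more of them lies in the fixed space $\ker A$. It depends polynomially on finitely many derivatives of $\sigma$ at $0$. We find one $\sigma$ for which $d$ such brackets are independent. Their determinant is the required polynomial.

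First suppose that the game and the solver depend on $x$ only through $\sigma$. By Lemma 1, finitely many ranges of $R_i(z^*,E)$ span $T_{z^*}\mathcal W$, and $\mathcal R$ is open and connected. By polynomial approximation, there is a polynomial curve $E:[0,1]\to\mathcal R$ with $E(0)=0$ such that the ranges of $R_i(s):=R_i(z^*,E(s))$ span $T_{z^*}\mathcal W$.

Let $\sigma(x)$ add $E(x_1)(a-a^*)+x_2b(x_1)$ to agent $i$'s gradient, where $b$ is a polynomial to be chosen. Then

$$
X_1=\partial_{x_1}-R_i\big[E'(x_1)(a-a^*)+x_2b'(x_1)\big],\qquad X_2=\partial_{x_2}-R_i\,b(x_1).
$$

The curve $z=z^*$, $x=(s,0,\dots,0)$ is an integral curve of $X_1$. Let $E'$ act on $(u,\eta)$ by $E'u$. Along this curve,

$$
[X_1,X_2]=-(R_i'+R_iE'R_i)\,b.
$$

The variational equation of $X_1$ for vectors with no $x$ component is $\dot\nu=-R_iE'\nu$. Let $\Psi(s)$ be the transition matrix of this equation on $T_{z^*}\mathcal W$. It maps $\ker A(0)$ onto $\ker A(s)$. Define

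$$
\Lambda(s)=\Psi^{-1}(R_i'+R_iE'R_i)=(\Psi^{-1}R_i)'.
$$

This matrix is analytic in $s$, does not depend on $b$, and has columns in $\ker A(0)$.

These columns span $\ker A(0)$ as $s$ varies. To see this, let a functional $\ell$ annihilate them and $\operatorname{range}R_i(0)$. Then $\ell\Psi^{-1}R_i\equiv0$, so $(\ell\Psi^{-1})'=\ell\Psi^{-1}R_iE'=0$. Thus $\ell R_i(s)\equiv0$, and $\ell=0$ by the choice of $E(s)$. The assertion follows from (18).

Choose $s_1,\dots,s_d$ and vectors $b_j$ such that the vectors $\Lambda(s_j)b_j$ are independent. By continuity, the $s_j$ may be taken distinct. Let $b$ interpolate $b(s_j)=b_j$. By analyticity, the derivatives of $\Lambda b$ at $0$ span $\ker A(0)$. By (F3), they are the brackets $-\operatorname{ad}_{X_1}^k[X_1,X_2]$ at $(z^*,0)$.

In the general case, replace the explicit argument $x$ of the game and the solver by $\tau x$. The determinant just constructed is continuous in $\tau$ and nonzero at $\tau=0$. It is therefore nonzero for some $\tau>0$. After rescaling the state, $\sigma(x/\tau)$ works for the original problem.

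When the determinant is nonzero, the lifts and their brackets span the tangent spaces on a neighborhood $\mathcal U$ of $(z^*,0)$.

For (i), apply (F1) in the relevant component of $\mathcal U\cap\{\|x\|<\epsilon\}$, and then Theorem 1(i).

For (ii), apply (F1) in the relevant component of $\mathcal U\cap\{\|x-f(x,a)\|<\epsilon/2\}$. Sample the resulting state curve as in Theorem 1(i), generate $z(t)$ by (14), and set $w(t)=x(t+1)-f(x(t),a(t))$. This is a trajectory of (13)–(14). For small $h$, it ends within $\epsilon$ of the target and satisfies $\|w(t)\|<\epsilon$ throughout. ∎

## References

[1] M. Liu and I. Kolmanovsky, "Newton methods in generalized Nash equilibrium problems with applications to game-theoretic model predictive control," arXiv:2412.06186, 2024.

[2] J. B. Rosen, "Existence and uniqueness of equilibrium points for concave N-person games," *Econometrica*, vol. 33, pp. 520–534, 1965.

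[3] D. Liao-McPherson, M. M. Nicotra, and I. Kolmanovsky, "Time-distributed optimization for real-time model predictive control: Stability, robustness, and constraint satisfaction," *Automatica*, vol. 117, 108973, 2020.

[4] S. Liu and M. Liu, "Real-time solution-seeking for game-theoretic autonomous driving via time-distributed iterations," arXiv:2604.16184, 2026.

[5] Z. Zhang and P. Tsiotras, "Inertia-corrected Newton method for generalized Nash equilibria in dynamic games with optimality verification," arXiv:2609.31929, 2026.

[6] R. Diao, Y.-H. Dai, and L. Zhang, "A sequential linear complementarity problem method for generalized Nash equilibrium problems," arXiv:2601.15742, 2026.

[7] F. Facchinei, A. Fischer, and V. Piccialli, "Generalized Nash equilibrium problems and Newton methods," *Mathematical Programming*, vol. 117, pp. 163–194, 2009.

[8] A. F. Izmailov and M. V. Solodov, "On error bounds and Newton-type methods for generalized Nash equilibrium problems," *Computational Optimization and Applications*, vol. 59, pp. 201–218, 2014.

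[9] S.-A. Yin, "Input-to-state stability framework for fully distributed primal-dual dynamics for quadratic GNEPs without multiplier consensus," arXiv:2609.06983, 2026.

[10] K. Nabetani, P. Tseng, and M. Fukushima, "Parametrized variational inequality approaches to generalized Nash equilibrium problems with shared constraints," *Computational Optimization and Applications*, vol. 48, pp. 423–452, 2011.

[11] C. A. Klein and C.-H. Huang, "Review of pseudoinverse control for use with kinematically redundant manipulators," *IEEE Transactions on Systems, Man, and Cybernetics*, vol. 13, pp. 245–250, 1983.

[12] T. Shamir and Y. Yomdin, "Repeatability of redundant manipulators: Mathematical solution of the problem," *IEEE Transactions on Automatic Control*, vol. 33, pp. 1004–1009, 1988.

[13] D. R. Baker and C. W. Wampler, "On the inverse kinematics of redundant manipulators," *International Journal of Robotics Research*, vol. 7, no. 2, pp. 3–21, 1988.

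[14] W. C. Rheinboldt, "On the computation of multi-dimensional solution manifolds of parametrized equations," *Numerische Mathematik*, vol. 53, pp. 165–181, 1988.

[15] A. S. Morse, D. Q. Mayne, and G. C. Goodwin, "Applications of hysteresis switching in parameter adaptive control," *IEEE Transactions on Automatic Control*, vol. 37, pp. 1343–1354, 1992.

[16] A. A. Agrachev and Y. L. Sachkov, *Control Theory from the Geometric Viewpoint*. Springer, 2004.
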